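# A Short Proof of Selective Omniprediction

Claude

*Autonomous unpublished manuscript*

## Abstract

A selective omnipredictor is a single predictor from which one can read off a near-optimal rule for predicting or abstaining, for every loss in a family. Casacuberta and Kanade showed that $\epsilon$-multicalibration yields such a predictor with error $4\epsilon\beta+\epsilon B$, for $B$-Lipschitz losses bounded by $\beta$. We prove their theorem by applying the classical plug-in inequality once, to the difference of two losses. The proof uses no case analysis, discretization, or simulated labels. It removes the Lipschitz assumption and lowers the error to $2\epsilon\beta$. For nonnegative losses the error is $\epsilon\beta$, and this constant is optimal.

We also make explicit which notion of multicalibration the theorem requires, and we record that calibrated multiaccuracy on the level sets of the concepts is already enough.

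## 1 Introduction

When mistakes are expensive, a classifier may do better to pay a fixed price and decline to answer [2]. Where it should decline depends on that price and on the costs of the two kinds of mistake, all of which may be unknown during training. Omniprediction [7] addresses this kind of uncertainty by learning one predictor and adapting it to the loss afterwards.

Casacuberta and Kanade [1] combined the two ideas. Their main result, Theorem 3.1 of [1], says that a suitably post-processed multicalibrated predictor $h$ competes with every selective classifier obtained by post-processing a concept $c\in\mathcal C$. Their proof rounds $c$ and partitions the domain by the values of $h$ and the rounded concept. It then treats four cases, according to which of the two classifiers abstains. Three of the cases replace the true label mean by the predicted one and then undo the replacement.

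In this work, we keep the conditioning on $h$ and $c$ and replace the rest by one observation:

> Once $h$ and $c$ are fixed, the excess loss is an affine function of the label mean $q$. It has slope at most $2\beta$ in absolute value and is nonpositive at $q=h$. It is therefore at most $2\beta|q-h|$.

Multicalibration says that $|q-h|$ is at most $\epsilon$ on average, so the theorem follows. We use the same post-processing as [1], allow arbitrary post-processings of the concepts, and rely on no earlier result.

The hypothesis needs one clarification. We take multicalibration in the level-set sense used in the proof in [1], which differs from the formula printed in Definition 2.1 of that paper. With the printed formula the theorem is false. It is also false if only the rounded concepts are audited while the unrounded ones may be post-processed arbitrarily. Section 3.1 gives a counterexample to both readings, together with the guarantee that does hold after rounding.

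The main proof appears in full in Section 3. The side results are proved in the appendix and are not used in it.

### 1.1 Related work

**Selective classification.** The abstention model is due to Chow [2]. The theorem, the generalized Chow loss, and the idea of conditioning on both $h$ and $c$ in this setting come from [1]. The inequality we use is classical: a rule that is optimal for an estimated label probability has excess risk bounded in terms of the $L_1$ error of the estimate. See [3, Theorem 2.2] for the 0-1 loss, and Herbei and Wegkamp [9] for plug-in rules that may abstain.

**Multigroup fairness and omniprediction.** Multicalibration was introduced in [8] and connected to omniprediction in [7]. That best responses to calibrated forecasts have low regret goes back to Foster and Vohra [5].

The simplest general route to omniprediction that we know of is the loss outcome indistinguishability (loss OI) argument of Gopalan, Hu, Kim, Reingold, and Wieder [6], which already covers bounded nonconvex losses through the level sets of the concepts. Farina and Perdomo [4, Section 3.3] record it as folklore for general action sets, so it can be adapted to abstention. That route draws simulated labels from $h$ and proves optimality for those labels. It then builds tests from the losses and concepts, and checks that they cannot distinguish the simulated labels from the real ones.

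Our proof needs neither the second label distribution nor the tests. It rests on the same two facts as loss OI, namely that expected loss is affine in the label mean and that the post-processing is a best response. The gain over that route is a more direct derivation, and we claim no new principle.

## 2 Notation & Preliminaries

Let $(\mathbf x,\mathbf y)$ be drawn from a distribution $\mathcal D$ on $\mathcal X\times\{0,1\}$. A predictor is a function $h:\mathcal X\to[0,1]$, and $\mathcal C$ is a class of concepts $c:\mathcal X\to[-M,M]$. We abbreviate the random variables $h(\mathbf x)$ and $c(\mathbf x)$ to $h$ and $c$. The set of actions is $\mathcal A=\mathbb R\cup\{?\}$, where $?$ means abstention. A selective classifier is a function $f:\mathcal X\to\mathcal A$. All functions are measurable.

### 2.1 Multigroup fairness notions

**Definition 2.1** (Multicalibration). A predictor $h$ is *$(\mathcal C,\epsilon)$-multicalibrated* if, for every $c\in\mathcal C$,
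$$\mathbb E\,\big|\,\mathbb E[\mathbf y\mid h,c]-h\,\big|\le\epsilon .$$

This is the condition written $\mathbb E[|\phi_{(p,\gamma)}-p|]\le\epsilon$ in [1, Appendix C.1], where $\phi_{(p,\gamma)}$ is the label mean on a joint level set of the predictor and the concept being audited.

Two weaker notions appear in Section 3.2. The predictor is *$\epsilon$-calibrated* if $\mathbb E|\mathbb E[\mathbf y\mid h]-h|\le\epsilon$. It is *$(\mathcal C,\epsilon)$-multiaccurate* if $|\mathbb E[c\cdot(\mathbf y-h)]|\le\epsilon$ for all $c\in\mathcal C$.

### 2.2 Generalized Chow model

A loss is a triplet $(\ell_+,\ell_-,\ell_?)$. Predicting $t\in\mathbb R$ costs $\ell_+(t)$ on label $0$ and $\ell_-(t)$ on label $1$. Abstaining costs $\alpha_-=\ell_?(0)$ on label $0$ and $\alpha_+=\ell_?(1)$ on label $1$. The three components carry weights $\lambda,\mu,\nu\ge0$ with $\lambda+\mu+\nu\le1$.

Set $\ell_+(?)=\ell_-(?)=0$. The expected cost of an action $a\in\mathcal A$ on a label with mean $p$ is then
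$$\kappa(p,a)=p\,\mu\ell_-(a)+(1-p)\,\lambda\ell_+(a)+\nu\,\mathbb 1[a={?}]\,\big(p\alpha_++(1-p)\alpha_-\big).$$

**Definition 2.2** (Generalized Chow loss [1]). The loss of a selective classifier $f$ is $\ell_{\mathrm{GC}}(f)=\mathbb E[\kappa(\mathbf y,f(\mathbf x))]$.

### 2.3 Selective omniprediction

**Definition 2.3** (Selective omniprediction [1]). A predictor $h$ is an *$(\mathcal L,\mathcal C,\epsilon)$-selective omnipredictor* if each loss in $\mathcal L$ and each choice of weights admit a map $k^*:[0,1]\to\mathcal A$ with
$$\ell_{\mathrm{GC}}(k^*\circ h)\le\ell_{\mathrm{GC}}(k\circ c)+\epsilon\qquad\text{for all }c\in\mathcal C\text{ and all }k:\mathbb R\to\mathcal A .$$

## 3 Building Selective Omnipredictors

As in [1], we post-process a prediction by taking the action that would be cheapest if the prediction were correct:
$$k^*(p)\in\arg\min_{a\in\mathcal A}\kappa(p,a).$$
Remark 3.1 covers losses for which the minimum is not attained.

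**Theorem 3.1** (Selective omnipredictors from multicalibration). *Let $\mathcal L$ be a family of losses with $|\ell_+|,|\ell_-|,|\ell_?|\le\beta$. Put $R=2\beta$, or $R=\beta$ if the losses are nonnegative. Then every $(\mathcal C,\epsilon)$-multicalibrated predictor $h$ is an $(\mathcal L,\mathcal C,R\epsilon)$-selective omnipredictor.*

Since $R\epsilon\le4\epsilon\beta+\epsilon B$, this contains Theorem 3.1 of [1].

*Proof.* The function $p\mapsto\kappa(p,a)$ is affine, with slope
$$s(a)=\mu\ell_-(a)-\lambda\ell_+(a)+\nu\,\mathbb 1[a={?}]\,(\alpha_+-\alpha_-).$$
As $a$ ranges over $\mathcal A$, the three terms vary by at most $\mu R$, $\lambda R$, and $\nu R$. Hence any two slopes differ by at most $R$.

Fix $c$ and $k$, and condition on the values of $h$ and $c$. The actions $k^*(h)$ and $k(c)$ are now constants, and the label has mean $q=\mathbb E[\mathbf y\mid h,c]$. The conditional excess loss is therefore $\Delta(q)$, where
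$$\Delta(p)=\kappa(p,k^*(h))-\kappa(p,k(c)).$$
This affine function has slope at most $R$ in absolute value, and $\Delta(h)\le0$ by the choice of $k^*$. Thus $\Delta(q)\le R|q-h|$, and averaging gives
$$\ell_{\mathrm{GC}}(k^*\circ h)-\ell_{\mathrm{GC}}(k\circ c)\le R\,\mathbb E|q-h|\le R\epsilon.\qquad\square$$

**Remark 3.1.** The definition of $k^*$, here and in [1], presupposes a measurable exact minimizer. If there is none, fix $\eta>0$ and list countably many actions whose pairs $(\kappa(0,a),\kappa(1,a))\in\mathbb R^2$ are dense among all such pairs. Let $k^*(p)$ be the first listed action with $\kappa(p,a)<\inf_b\kappa(p,b)+\eta$. This map is measurable, and the proof goes through with $\Delta(h)\le\eta$. The error becomes $R\epsilon+\eta$, which is at most $4\epsilon\beta$ for $\eta=2\epsilon\beta$.

**Optimality of the constant.** The short argument loses nothing to first order in $\epsilon$.

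**Lemma 3.2.** *For each $\epsilon\in(0,1/2)$ there is an instance with nonnegative losses and $\beta=1$ in which $h$ is $(\mathcal C,\epsilon)$-multicalibrated, yet every post-processing of $h$ has excess loss at least $(1-2\epsilon)\epsilon$.*

### 3.1 Rounded concepts & the choice of definition

To learn $h$, one may round the concepts first, as in [1]. Split $[-M,M]$ into finitely many intervals of length at most $\epsilon$, called buckets. Let $\hat c(x)$ be the midpoint of the bucket containing $c(x)$, and let $\hat{\mathcal C}=\{\hat c:c\in\mathcal C\}$. The Lipschitz constant matters only at this step.

**Lemma 3.3.** *Suppose that the losses in Theorem 3.1 are also $B$-Lipschitz, and that $h$ is $(\hat{\mathcal C},\epsilon)$-multicalibrated. Let $f$ be a selective classifier that, for some $c\in\mathcal C$ and some $k$, abstains exactly where $k\circ\hat c$ does and is within $\epsilon$ of it elsewhere. Then*
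$$\ell_{\mathrm{GC}}(k^*\circ h)\le\ell_{\mathrm{GC}}(f)+R\epsilon+\epsilon B.$$

For example, $f$ may abstain when $c(x)$ lies in any chosen union of buckets and predict $c(x)$ otherwise.

The proof in [1] passes from $k\circ\hat c$ to $k\circ c$ without restricting $k$. Some restriction is needed, because $k$ can separate values within a bucket. The next lemma shows this, and also rules out two weaker definitions of multicalibration. A similar obstruction for nonconvex losses appears in [7].

**Lemma 3.4.** *For each $\epsilon\in(0,1/30)$ there is an instance with $\beta=B=1$ in which $h$ is not an $(\mathcal L,\mathcal C,4\epsilon\beta+\epsilon B)$-selective omnipredictor, although all of the following vanish for every $c\in\mathcal C$:*

1. *$\mathbb E\big|c\cdot(\mathbb E[\mathbf y\mid h]-h)\big|$, the quantity printed in [1, Definition 2.1];*
2. *$\mathbb E\big|\mathbb E[c\cdot(\mathbf y-h)\mid h]\big|$, the correlation form of the multicalibration error;*
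3. *$\mathbb E\big|\mathbb E[\mathbf y\mid h,\hat c]-h\big|$, the error of Definition 2.1 for the rounded concept.*

### 3.2 Selective omnipredictors from calibrated multiaccuracy

Casacuberta and Kanade ask whether calibrated multiaccuracy can replace multicalibration [1, Section 5]. It can, provided that multiaccuracy holds on the level sets of the concepts. The slope of $\Delta$ is a function of $h$ minus a function of $c$, so we may condition on the two separately. This is the decomposition of [6], with $?$ included among the actions.

**Lemma 3.5.** *Let $\mathcal L$ and $R$ be as in Theorem 3.1, and let $h$ be $\epsilon$-calibrated.*

1. *If $\mathbb E|\mathbb E[\mathbf y-h\mid c]|\le\epsilon$ for all $c\in\mathcal C$, then $h$ is an $(\mathcal L,\mathcal C,R\epsilon)$-selective omnipredictor.*
2. *If $\mathcal C$ is Boolean and closed under complement, and $h$ is $(\mathcal C,\epsilon)$-multiaccurate, then $h$ is an $(\mathcal L,\mathcal C,3R\epsilon/2)$-selective omnipredictor.*

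By Lemma 3.4, the second statement does not extend to real-valued classes.

## 4 Conclusion and Future Work

**The role of abstention.** The proof treats $?$ like any other action. It uses the form of the Chow loss only to bound the spread of the slopes $s(a)$. It therefore applies equally to models with several ways of abstaining at different prices.

**Restricted post-processings.** If a concept is injective, its post-processings can express the Bayes optimal rule. For real-valued classes it is thus natural to restrict $k$, as Lemma 3.3 does. It would be useful to know which families of abstention rules can be handled with a weak agnostic learner for $\mathcal C$ alone, without one for its level sets.

## A Deferred Proofs from Section 3

Both examples below use the loss
$$\ell_+(t)=\min\{|t|,1\},\qquad\ell_-(t)=\min\{|1-t|,1\},\qquad\alpha_+=\alpha_-=1.$$
It is nonnegative, has $\beta=B=1$, and satisfies $\ell_+(t)+\ell_-(t)\ge1$ for all $t\in\mathbb R$.

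*Proof of Lemma 3.2.* Let $\mathcal X=\{0,1\}$, with $\Pr[\mathbf x=1]=\epsilon$ and $\mathbf y=\mathbf x$. Take $\mathcal C=\{0,1,x,1-x\}$ and $h\equiv0$. For every concept, the error in Definition 2.1 equals $\mathbb E[\mathbf y]=\epsilon$.

Choose $\lambda=\nu=\epsilon$ and $\mu=1-2\epsilon$. The concept $x$ has loss $0$. Any post-processing of $h$ is a constant action. Abstaining costs $\epsilon$, and predicting $t$ costs
$$\epsilon(1-2\epsilon)\,\ell_-(t)+(1-\epsilon)\epsilon\,\ell_+(t)\ge(1-2\epsilon)\epsilon.\qquad\square$$

*Proof of Lemma 3.3.* Theorem 3.1, applied to $\hat{\mathcal C}$, gives $\ell_{\mathrm{GC}}(k^*\circ h)\le\ell_{\mathrm{GC}}(k\circ\hat c)+R\epsilon$. The costs of $k\circ\hat c$ and $f$ agree where both abstain, and differ by at most $\max\{\lambda,\mu\}\,\epsilon B\le\epsilon B$ elsewhere. $\square$

*Proof of Lemma 3.4.* Let $\mathbf x$ take the values $-1,0,1$ with probabilities $\frac14,\frac12,\frac14$. Set $\mathbf y=|\mathbf x|$, $h\equiv\frac12$, and $M=1$. Choose $u$ and $\delta>0$ so that each of the intervals $[u-\delta,u+\delta]$ and $[1-u-\delta,1-u+\delta]$ lies in $(0,1)$ and within a single bucket. Let $c_0(x)=u+\delta x$ and $\mathcal C=\{0,1,c_0,1-c_0\}$.

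The first quantity vanishes because $\mathbb E[\mathbf y]=\frac12$. The second vanishes because, in addition, $\mathbb E[\mathbf x(\mathbf y-\frac12)]=0$ and every concept is affine in $x$. The third vanishes because every rounded concept is constant.

Take $\lambda=\mu=\nu=\frac13$. For $k(t)=\mathbb 1[t\ne u]$ we have $k(c_0(\mathbf x))=\mathbf y$, so $k\circ c_0$ has loss $0$. A post-processing of $h$ either abstains, at cost $\frac13$, or predicts a constant $t$, at cost $(\ell_+(t)+\ell_-(t))/6\ge\frac16$. Both costs exceed $5\epsilon=4\epsilon\beta+\epsilon B$. $\square$

*Proof of Lemma 3.5.* The slopes $s(a)$ differ by at most $R$, so there is a number $m$ with $|s(a)-m|\le R/2$ for all $a$. Let $\Delta$ be as in the proof of Theorem 3.1. Since $\Delta(h)\le0$,
$$\Delta(\mathbf y)\le\Delta(\mathbf y)-\Delta(h)=(\mathbf y-h)\big(s(k^*(h))-m\big)-(\mathbf y-h)\big(s(k(c))-m\big).$$
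Take expectations, conditioning the first term on $h$ and the second on $c$:
$$\ell_{\mathrm{GC}}(k^*\circ h)-\ell_{\mathrm{GC}}(k\circ c)\le\frac R2\Big(\mathbb E\big|\mathbb E[\mathbf y-h\mid h]\big|+\mathbb E\big|\mathbb E[\mathbf y-h\mid c]\big|\Big).$$
This proves the first statement. For Boolean $c$, the last expectation equals
$$\big|\mathbb E[c\cdot(\mathbf y-h)]\big|+\big|\mathbb E[(1-c)(\mathbf y-h)]\big|\le2\epsilon,$$
which proves the second. $\square$
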